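# Self-Calibrated Fisher Information Removes the Ordering Margin in Sparse Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Fisher Information Completion Search (FiCS; Kang et al., 2026) recovers an additive noise model of indegree at most $q$ from marginals on $q+1$ variables, provided that an ordering margin is positive. This margin compares noise levels across nodes and depends on the units of measurement. We remove it without increasing the size or the number of the marginals. The main step shows that a node's noise Fisher information is the largest local Fisher information among conditioning sets that leave an independent residual, even when these sets may contain descendants. This holds for arbitrary continuous mechanisms and analytic non-Gaussian noise shapes, at almost all noise locations and scales. With one further test for Gaussian nodes, the calibrated search succeeds at almost all parameters whenever the joint distribution identifies the graph. For bounded mechanisms with all noises light-tailed or all heavy-tailed, it succeeds at every parameter and needs no analyticity. In that class, under local smoothness and a parent-omission margin, $O(\log p)$ samples recover a graph on $p$ nodes for fixed $q$.

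## 1 Introduction

A distribution on a directed acyclic graph (DAG) of indegree $d$ is built from conditional laws on $d+1$ variables, so one would like to learn the graph from marginals of that size. Kang et al. (2026) do this for additive noise models (ANMs). They show that, among sets of nondescendants, a node's local Fisher information reaches the information of its noise precisely at the sets containing its parents. For any $q\ge d$, their algorithm FiCS uses $O(p^{q+1})$ marginals on at most $q+1$ variables.

The noise information is unknown, however, so FiCS cannot tell whether a node has reached it. It compares different nodes instead, and its guarantee assumes a positive *ordering margin*: at each stage, some source must have more information than every nonsource. This fails even for $X_2=\tanh X_1+\varepsilon_2$ with Gaussian noises, once $X_1$ is variable enough. Is such an assumption the price of using small marginals?

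We show that it is not, because the same marginals reveal the noise information. Conditioning on descendants can raise a node's information above that of its noise. Outside exceptional cases, it then also destroys the additive form of the conditional law. Maximizing over the sets that keep this form therefore *calibrates* each node separately.

We make three contributions.

- **Parent completion with descendants allowed.** We replace the nondescendant hypothesis, which refers to the unknown graph, by a property of the queried marginal (Theorem 1).
- **DAG recovery without an ordering margin.** For fixed mechanisms and analytic noise shapes, either the graph is never identifiable, or marginals on $q+1$ variables recover it at almost all noise locations and scales. Several broad classes have no exceptional parameters (Theorem 2 and Proposition 1).
- **High-dimensional consistency.** For bounded mechanisms, we prove that the separation needed for calibration is bounded below independently of the graph. This gives sample size $O(\log p)$ (Theorem 4 and Corollary 2).

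## 2 Related Work

**Source-first recovery from noise levels.** Chen et al. (2019) and Gao et al. (2020) order variables by residual variance under restrictions on the noise variances. Shah et al. (2026) use a conditional risk in linear models with a known common noise law. Loh and Bühlmann (2014) identify linear models whose noise variances are specified up to a common factor. We build on Kang et al. (2026), from whom we take the completion lemma and the penalized parent selection. Our noise levels are neither known nor ordered.

**Recovery from independent residuals.** Hoyer et al. (2009) and Zhang and Hyvärinen (2009) study reversible bivariate ANMs. Our Lemma 3 adapts the former's observation that the log-densities of reversible causes lie in a finite-dimensional affine space. RESIT (Peters et al., 2014) and SCORE (Rolland et al., 2022) allow unequal noise scales but query all remaining variables jointly. LoSAM (Hiremath et al., 2025) assumes faithfulness. Oh et al. (2025) attain optimal sample complexity for linear non-Gaussian models with sub-Gaussian noise. The reversal of linear Gaussian edges is classical; see Rothenhäusler et al. (2018) for partially linear models.

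**Other local criteria.** Likelihood scores use only small marginals but require optimization over DAGs (Nowzohour and Bühlmann, 2016), which is tractable for trees (Jakobsen et al., 2022). Our additive sets are essentially the plausible sets of Bodik and Chavez-Demoulin (2025). They intersect these sets, which yields at most one parent in a linear model, whereas we rank them by Fisher information. Our null-set argument follows the pattern of Meek (1995). Gnecco et al. (2021) use tail asymmetry to order linear heavy-tailed models.

## 3 ANM Identifiability via Calibrated Fisher Completion

### 3.1 Fisher Parent Completion with Descendants

Let $G$ be a DAG on $V=\{1,\dots,p\}$ with maximum indegree $d$, and fix $q\ge\max\{d,1\}$. Consider
$$X_j=f_j(X_{\mathrm{Pa}(j)})+\varepsilon_j,\qquad \varepsilon_1,\dots,\varepsilon_p\text{ independent}.$$
Call the model *regular* if each $f_j$ is continuous and depends on every argument, and each noise density $p_j$ is positive and $C^1$ with finite Fisher information $I_j^\varepsilon$. Kang et al. also impose these conditions. All models below are regular.

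For $i\notin T$, put $W=T\cup\{i\}$ and let $p_W$ be the density of $X_W$. The local Fisher information is
$$I_i(T)=4\|\partial_i\sqrt{p_W}\|_2^2=\mathbb E\big[\{\partial_{x_i}\log p(X_i\mid X_T)\}^2\big].$$
It is infinite if the weak derivative is not in $L^2$.

**Definition 1.** The set $T$ is *additive* for $i$ if $X_i=m(X_T)+R$ for some measurable $m$ and some $R$ independent of $X_T$. It is *Gaussian* for $i$ if, in addition, $R$ is Gaussian. The *calibrated information* of $i$ is
$$I_i^*=\max\{I_i(T):\ T\subseteq V\setminus\{i\},\ |T|\le q,\ T\text{ additive for }i\}.\tag{1}$$

Both properties depend only on $p_W$. Since $\mathrm{Pa}(i)$ is additive, $I_i^*\ge I_i^\varepsilon$. We prove equality in two settings.

**Definition 2.** A positive density $h$ is an *analytic shape* if, for some $c,C>0$, it extends holomorphically to $\{z:|\mathrm{Im}\,z|<c(1+|\mathrm{Re}\,z|)\}$ with $|h(z)|\le C(1+|\mathrm{Re}\,z|)^{-1-c}$. An *analytic family* fixes $G$, the mechanisms $f_j$ and analytic shapes $h_j$, and takes
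$$\varepsilon_j=\mu_j+\sigma_j\xi_j,\qquad \xi_j\sim h_j,\qquad \theta=(\mu_j,\sigma_j)_{j\in V}\in(\mathbb R\times(0,\infty))^p.$$

Gaussian, Student-$t$, Cauchy and logistic densities are analytic shapes, as are finite mixtures of their shifts and rescalings. The mechanisms need not be analytic, and they may be linear or cancel along paths.

**Definition 3.** A noise is *light* if $\mathbb E e^{t\varepsilon_j}<\infty$ for all $t>0$, or for all $t<0$. It is *heavy* if $p_j(x+u)/p_j(x)\to1$ uniformly for bounded $u$, as $x\to\infty$ or as $x\to-\infty$. A model is *bounded with one tail type* if all mechanisms are bounded and the noises are all light or all heavy.

**Theorem 1 (Calibrated Fisher parent completion).** *Consider the following statement about a node $i$:*
$$\text{for every additive }T\subseteq V\setminus\{i\},\qquad I_i(T)\le I_i^\varepsilon,\quad\text{with equality iff }\mathrm{Pa}(i)\subseteq T.\tag{2}$$

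*(a) Every analytic family has a closed Lebesgue-null parameter set $\mathcal N$ outside which (2) holds at every node with non-Gaussian noise.*

*(b) In every bounded model with one tail type, (2) holds at every node.*

*When (2) holds, $I_i^*=I_i^\varepsilon$, and $\mathrm{Pa}(i)$ is the unique minimal maximizer in (1).*

No ordering is needed to find the parents of such a node. Variables other than the node and its parents may even be unobserved.

The idea behind (a) is that a set which is additive on a parameter set of positive measure is additive at all parameters. We may then send scales to extremes. Infinite noise at a conditioning variable turns conditioning into intervention, and zero noise at an omitted variable makes it a function of its parents. These limits reduce any marginal to a two-variable model.

For other noise shapes, an arbitrarily small perturbation suffices.

**Corollary 1.** *For every regular ANM there are logistic densities $l_j$ such that, with noise densities $(1-\alpha)p_j+\alpha l_j$, statement (2) holds at every node for all but finitely many $\alpha\in[0,1]$.*

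### 3.2 Identifiability without an Ordering Margin

A set $S$ is *ancestral* if it is closed under taking parents. A node $i\notin S$ is a *source* if $\mathrm{Pa}(i)\subseteq S$, and a *nonsource* otherwise. Put
$$H_i(S)=\max\{I_i(T):T\subseteq S,\ |T|\le q\}.$$
FiCS selects a maximizer of $H_i(S)$ over $i\notin S$. Its ordering margin is positive if, at every ancestral $S$, every such maximizer is a source.

We define three candidate sets:
$$\begin{aligned}
C_1(S)&=\{i\notin S: H_i(S)\ge I_i^*\},\\
C_2(S)&=\{i\notin S:\text{some }T\subseteq S\text{ with }|T|\le q\text{ is Gaussian for }i\},\\
C_3(S)&=V\setminus S.
\end{aligned}$$
*Calibrated selection* starts from $S=\varnothing$. At each stage it selects a maximizer $i$ of $H_i(S)$ in the first nonempty candidate set. It takes as parents a smallest set attaining $H_i(S)$, and adds $i$ to $S$. The candidate sets do not change when individual variables are shifted or rescaled.

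Call an edge $l\to i$ *reversible* if

- $\varepsilon_l$ and $\varepsilon_i$ are Gaussian;
- $f_i=bx_l+g(x_{\mathrm{Pa}(i)\setminus\{l\}})$ for a constant $b$; and
- there is no other directed path from $l$ to $i$.

**Theorem 2 (Sparse population DAG recovery without an ordering margin).** *Calibrated selection uses at most $p^{q+1}$ marginals, each on at most $q+1$ variables, and has the following properties.*

*(a) **Soundness.** In every regular ANM and at every ancestral $S$, all members of $C_1(S)$ are sources.*

*(b) **Analytic families.** Suppose that the mechanisms at nodes with Gaussian noise are locally Lipschitz. If no edge is reversible, calibrated selection returns $G$ for every $\theta\notin\mathcal N$. If some edge is reversible, then for every $\theta$ a regular ANM on a different DAG has the same joint law.*

*(c) **Bounded models.** Calibrated selection returns $G$ in every bounded model with one tail type.*

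*(d) **Positive ordering margin.** If the ordering margin is positive, calibrated selection returns $G$ in any analytic family with $\theta\notin\mathcal N$. With $C_2$ skipped, it does so in every regular ANM with positive ordering margin.*

By (b), outside a null set, the small marginals recover the graph whenever the joint law identifies it. Identifiability here is among all regular ANMs, with no indegree bound on the competing graph.

### 3.3 The Classical Identifiable Classes

For the two standard classes of identifiable ANMs, a narrower calibration removes the exceptional set, even when the mechanisms are unbounded. A function is *nonaffine in each argument* if, for each argument, some fixed values of the others make it nonaffine.

**Proposition 1.** *Calibrated selection returns $G$ for every regular ANM in each of the following cases.*

*(a) The mechanisms are affine, the noises are non-Gaussian, and (1) is restricted to sets with affine $m$.*

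*(b) The noises are Gaussian, the mechanisms are nonaffine in each argument, and (1) is restricted to Gaussian sets whose $m$ is nonaffine in each argument.*

### 3.4 Sharpness and Comparison with FiCS

**Proposition 2.**

*(a) Two models with opposite edges, bounded mechanisms and non-Gaussian analytic shapes can have the same law. Thus no method can dispense with the null set in Theorem 2(b), or with all tail conditions in Theorem 2(c).*

*(b) For every $d\ge1$, two bounded models with light noises and indegree at most $d$ can have different graphs and the same marginals on every $d$ variables.*

*(c) If $X_1\sim N(0,\sigma_1^2)$ and $X_2=\tanh X_1+\varepsilon_2$ with $\varepsilon_2\sim N(0,\sigma_2^2)$, FiCS selects the wrong first node whenever $\sigma_1^2>1+\sigma_2^2$. Calibrated selection succeeds at all scales.*

## 4 Calibrated Fisher Information Completion Search

### 4.1 Local Estimation

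Let $a_i(T)$ be the $L^1$ distance from $p_W$ to the densities of the form $w(x_T)r(x_i-m(x_T))$. Define $a_i^{\rm G}(T)$ in the same way with $r$ Gaussian. These *defects* vanish exactly on additive and Gaussian sets, respectively (Appendix A.1).

From $n$ independent observations, form a histogram $\widehat p_W$ on a finite grid for each $|W|\le q+1$. Fix an accuracy $\eta\in(0,1]$, put $t=\eta^{1/4}$, and set
$$\widehat I_i(T)=\frac4{t^2}\Big\|\sqrt{\widehat p_W}(\cdot+t\mathbf e_i)-\sqrt{\widehat p_W}\Big\|_2^2,$$
where $\mathbf e_i$ is the $i$th coordinate vector. Let $\widehat a_i(T)$ and $\widehat a_i^{\rm G}(T)$ be the defects of $\widehat p_W$, evaluated to within $\eta$.

### 4.2 Algorithm

**Algorithm 1 (Calibrated FiCS).** The inputs are the data, $q$, $\eta$ and a threshold $\Delta>0$.

1. **Calibration.** Set $\widehat I_i^*=\max\{\widehat I_i(T):|T|\le q,\ \widehat a_i(T)\le2\eta\}$.
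2. **Ordering.** Run calibrated selection with $\widehat I$ in place of $I$. Admit $i$ to $C_1$ if $\widehat H_i(S)\ge\widehat I_i^*-\Delta/2$. Treat $T$ as Gaussian if $\widehat a_i^{\rm G}(T)\le2\eta$.
3. **Parent selection.** For each $i$, maximize $\widehat I_i(T)-\Delta|T|/(2q)$ over sets of at most $q$ predecessors.

### 4.3 Computational Complexity

Each of the at most $p^{q+1}$ pairs $(i,T)$ is evaluated once. It enters the ordering stage when the last member of $T$ is selected. On a fixed grid, the defects are Lipschitz functions of the cell frequencies, so they can be read from a table whose size is independent of $n$ and $p$. For fixed $q$, grid and accuracy, the cost is $O(np^{q+1})$.

## 5 Statistical Guarantees

### 5.1 DAG Recovery under a Uniform Local Error Bound

**Assumption 1 (Local smoothness).** For some $M\ge1$, $\|\partial_j^2\sqrt{p_W}\|_2\le M$ whenever $j\in W$ and $|W|\le q+1$.

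**Assumption 2 (Parent omission).** $I_i^\varepsilon-I_i(T)\ge\Delta$ for every $i$ and every set $T$ of at most $q$ nondescendants that omits a parent.

The first assumption plays the role of the bounds on the Stein targets in Kang et al. (2026). The second is their parent-omission margin.

We call $\kappa>0$ a *calibration margin* if, at every ancestral $S\ne V$, one of the following holds, with $|T|\le q$ throughout.

- **(K1)** Some source $s$ has $a_s(T)\ge\kappa$ whenever $I_s(T)\ge I_s^\varepsilon+\Delta/4$.
- **(K2)** Some source has Gaussian noise, and $a_i^{\rm G}(T)\ge\kappa$ for all nonsources $i$ and all $T\subseteq S$.

**Theorem 3 (Recovery from a uniform local error bound).** *A calibration margin exists for every model recovered in Theorem 2(b) or (c). Suppose that Assumptions 1 and 2 hold and that $\kappa$ is a calibration margin. Algorithm 1 returns $G$ if*
$$\max_{|W|\le q+1}\|\widehat p_W-p_W\|_1\le\eta,\qquad 4\eta<\kappa,\qquad 45M^2\eta^{1/4}<\frac{\Delta}{8q}.\tag{3}$$

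### 5.2 A Dimension-Free Calibration Margin

Fix $B\ge1$ and a finite set $\mathcal H$ of noise densities, all light or all heavy. Let $\mathcal M$ consist of the regular ANMs, on any number of nodes, such that

- the indegree is at most $q$, and Assumptions 1 and 2 hold;
- $|f_j|\le B$; and
- $\varepsilon_j=\sigma_j\xi_j$, with $\sigma_j\in[1/B,B]$ and the density of $\xi_j$ in $\mathcal H$.

**Theorem 4 (Uniform calibration).** *There is $\kappa=\kappa(q,M,\Delta,B,\mathcal H)>0$ that is a calibration margin for every model in $\mathcal M$.*

### 5.3 High-Dimensional Consistency

**Corollary 2.** *There are a grid, an accuracy $\eta$ and a constant $C$, depending only on $(q,M,\Delta,B,\mathcal H)$, with the following property. For every model in $\mathcal M$ with $p\ge2$ and every $\delta\in(0,1)$, Algorithm 1 returns $G$ with probability at least $1-\delta$ whenever*
$$n\ge C\log(p/\delta).$$
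*The same conclusion holds, with class-dependent constants, for any class satisfying Assumptions 1 and 2 that has a common calibration margin and a tight family of univariate marginals.*

## 6 Discussion

The marginals that FiCS already queries determine the noise information that its ordering rule lacks. Using this information replaces a comparison between nodes by a test at each node, which does not depend on units.

Theorem 2(b) requires analytic noise shapes, and we do not know whether regular shapes suffice. Corollary 2 concerns fixed $q$. Its constant comes from compactness and is not explicit. We chose the histogram estimator for ease of analysis and have not evaluated it empirically.

## Appendix A: Proofs of the Main Results

Fix a topological order; "last" and "earlier" refer to it. Point masses count as Gaussian laws. We use two classical results (Kagan et al., 1973).

- **Cramér.** If a sum of two independent variables is Gaussian, both are Gaussian.
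- **Darmois–Skitovich.** If two linear forms in independent variables are independent, every variable with a nonzero coefficient in both is Gaussian.

### A.1 Preliminaries

A regular noise density $h$ is bounded, since $\int|h'|\le(\int h'^2/h)^{1/2}$. Its score $h'/h$ has no nonzero period. Indeed, a period $t$ would give $h(x+t)=Ch(x)$, which is impossible for a positive integrable function.

The first lemma is Theorem 1 of Kang et al. (2026), stated under the independence that their proof uses.

**Lemma 1.** *Let $\varepsilon$ have a regular noise density $h$ and be independent of $U$. The Fisher information of $U+\varepsilon$ is at most that of $\varepsilon$, with equality iff $U$ is constant. Consequently, if $i\notin T$ and $\varepsilon_i$ is independent of $(X_T,X_{\mathrm{Pa}(i)})$, then $I_i(T)\le I_i^\varepsilon$, with equality iff $\mathrm{Pa}(i)\subseteq T$.*

*Proof.* The density $k(x)=\mathbb E h(x-U)$ is absolutely continuous. By Cauchy–Schwarz, $k'^2/k\le\mathbb E(h'^2/h)(x-U)$ almost everywhere, and integration gives the inequality. Equality forces $(h'/h)(x-u)=(h'/h)(x-u')$ for almost all $x$ and almost all independent draws $u,u'$ of $U$. Since the score has no period, $U$ is constant.

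Apply this conditionally on $X_T$. Equality holds iff $f_i(X_{\mathrm{Pa}(i)})$ is almost surely a function of $X_T$. Write $v$ for the parent coordinates in $T$ and $w$ for the others. As $X$ has a positive density, equality implies $f_i(v,w)=f_i(v,w')$ almost everywhere, hence everywhere. Since $f_i$ depends on every argument, no parent is omitted. The converse is immediate. ∎

Part (a) of the next lemma is a probabilistic form of the fact that higher-order autocorrelations determine a function up to translation (Adler and Konheim, 1962).

**Lemma 2.** *Let $K,\widetilde K$ be laws on $\mathbb R$ with characteristic functions $\varphi,\widetilde\varphi$.*

*(a) They are translates iff $\prod_a\varphi(s_a)=\prod_a\widetilde\varphi(s_a)$ for all finite tuples with $\sum_as_a=0$.*

*(b) $K$ is Gaussian iff $|\varphi(s)\varphi(t)|^2=|\varphi(\sqrt{s^2+t^2})|^2$ for all $s,t$.*

*In particular, both properties pass to weak limits.*

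*Proof.* Necessity is clear. Let $U_0,U_1,\dots$ be independent draws from $K$. The identities in (a) say that the sequence $(U_a-U_0)_{a\ge1}$ has the same law as its analogue for $\widetilde K$. Its empirical measures therefore converge almost surely to a law that is a translate of both $K$ and $\widetilde K$.

In (b), continuity gives $|\varphi(s)|^2=e^{-vs^2}$. Thus $U_1-U_0$ is Gaussian, and Cramér's theorem applies. ∎

**Conditional laws.** Given $T$, $y\in\mathbb R^T$ and $e\in\mathbb R^{V\setminus T}$, put $x_T=y$ and define $x_j=f_j(x_{\mathrm{Pa}(j)})+e_j$ recursively for $j\notin T$. For every $j\in V$, let $F_j(y,e)=f_j(x_{\mathrm{Pa}(j)})$. This function is continuous and involves only coordinates indexed by proper ancestors of $j$. Successive translations of the coordinates show that $(X_T,\varepsilon_{V\setminus T})$ has density
$$L(y,e)\prod_{j\notin T}p_j(e_j),\qquad L(y,e)=\prod_{w\in T}p_w(y_w-F_w(y,e)).\tag{4}$$
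Hence the conditional law $K_y$ of $X_i$ given $X_T=y$ has characteristic function
$$\varphi_y(s)=\frac{\mathbb E\big[e^{\mathrm is\{F_i(y,\varepsilon)+\varepsilon_i\}}L(y,\varepsilon)\big]}{\mathbb E L(y,\varepsilon)}.\tag{5}$$
The weight $L$ is positive, bounded and continuous, so $K_y$ is weakly continuous in $y$. By Lemma 2, $T$ is additive iff all the $K_y$ are translates of one another. We may then take $m(y)$ to be the median of $K_y$, which is continuous.

**Vanishing defects.** Suppose that densities $w_n(y)r_n(x-m_n(y))$ converge in $L^1$ to a density $u$. Along a subsequence, their sections converge in $L^1(dx)$ for almost every $y$. The conditional laws then converge wherever $\int u(x,y)\,dx>0$. By Lemma 2, $u$ has the same additive form, with a Gaussian residual if every $r_n$ is Gaussian.

### A.2 Proof of Theorem 1 and Corollary 1

**Lemma 3.** *Let $h,g$ be analytic shapes and let $F$ be continuous and nonconstant. Suppose that, for every $\mu\in\mathbb R$ and $\sigma>0$, the densities proportional to*
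$$x\longmapsto h\big((x-\mu)/\sigma\big)\,g(y-F(x)),\qquad y\in\mathbb R,$$
*are translates of one another. Then $h$ is Gaussian.*

*Proof.* Put $\ell=\log h$ and $\gamma=\log g$. Since $\gamma'$ has no period, there is $y_0$ such that $\psi(x)=\gamma'(y_0-F(x))$ is nonconstant. Let $\mathcal V$ be the span of $1$, $x$ and a primitive of $\psi$.

Fix $\mu,\sigma$. By hypothesis, for some continuous $\nu$,
$$\ell\big((x-\mu)/\sigma\big)+\gamma(y-F(x))=\nu(x-m(y))+c(y),\tag{6}$$
where $e^{c(y)}$ is the normalizing constant and $m(y)$ is the median. Cauchy's estimate shows that $g'$ is bounded. Thus $c$ is $C^1$, and so is $m$ by the implicit function theorem.

If $m$ were constant, differentiating (6) at $y_0$ would make $\psi$ constant. So $m'$ is nonzero somewhere. Inverting $m$ near that point in (6) shows that $\nu$ is $C^1$ on $\mathbb R$. Differentiation at $y_0$ now gives
$$\psi(x)=-m'(y_0)\,\nu'(x-m(y_0))+c'(y_0).$$
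Hence $m'(y_0)\neq0$ and $\nu(\cdot-m(y_0))\in\mathcal V$. Writing $\mu=-\sigma u$ in (6), we obtain
$$\ell(u+x/\sigma)+\gamma(y_0-F(x))\in\mathcal V\qquad\text{for all }u\in\mathbb R,\ \sigma>0.$$

The space $\mathcal V$ does not depend on $(u,\sigma)$. Being finite-dimensional, it is closed under pointwise limits. Letting $\sigma\to\infty$ gives $\gamma(y_0-F(\cdot))\in\mathcal V$, so every function $x\mapsto\ell(u+x/\sigma)$ lies in $\mathcal V$. Since $h$ is integrable, some $u$ has $\ell''(u)\ne0$. As $\sigma\to\infty$,
$$\sigma^2\{\ell(u+x/\sigma)-\ell(u)-\ell'(u)x/\sigma\}\longrightarrow\ell''(u)x^2/2.$$
Thus $x^2\in\mathcal V$. Since $\dim\mathcal V\le3$, the space consists of the polynomials of degree at most two, and it contains $\ell$. ∎

*Proof of Theorem 1(a).*

**The exceptional set.** Fix a real parameter. By Definition 2, each function $\sigma_j^{-1}h_j((e-\mu_j)/\sigma_j)$ is holomorphic in $(\mu_j,\sigma_j)$ on a complex neighborhood that does not depend on $e\in\mathbb R$. On that neighborhood it is bounded by $C'(1+|e|)^{-1-c}$. The functions $F_j$ do not involve $\theta$. Integrating against (4), we conclude that $\varphi_y(s)$ is real analytic in $\theta$ for each $(y,s)$.

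By Lemma 2, each of the properties "$T$ is additive for $i$" and "$T$ is Gaussian for $i$" is a system of real-analytic equations in $\theta$. The parameter space is connected. So either the property holds for all $\theta$, and we call it *persistent*, or it holds only on a closed null set. Let $\mathcal N$ be the union of these finitely many null sets.

**Reduction to two variables.** Let $\xi_i$ be non-Gaussian and let $T$ be persistently additive for $i$. We claim that
$$\text{none of the functions }F_w(y,e),\ w\in T,\text{ depends on }e_i.\tag{7}$$
Suppose otherwise. Choose $k\in T$, $y_{T\setminus\{k\}}$ and $e_{V\setminus W}$ so that $F(x)=F_k(y,e)|_{e_i=x}$ is nonconstant. This function does not involve $y_k$. Fix any $(\mu_i,\sigma_i)$, and take
$$(\mu_k,\sigma_k)=(0,1),\qquad (\mu_w,\sigma_w)=(0,r)\ \ (w\in T\setminus\{k\}),\qquad (\mu_j,\sigma_j)=(e_j,1/r)\ \ (j\notin W).$$
Let $r\to\infty$ in (5). The factors $\sigma_w^{-1}$ cancel. For $w\in T\setminus\{k\}$, the remaining factor $h_w((y_w-F_w)/r)$ is bounded and tends to $h_w(0)>0$. For $j\notin W$, $\varepsilon_j=e_j+\xi_j/r$ tends to $e_j$.

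By dominated convergence, for every $y_k$ the law $K_y$ converges weakly to a translate of the law with density proportional to
$$h_i\big((x-\mu_i)/\sigma_i\big)\,h_k(y_k-F(x)).$$
By persistence and Lemma 2, these limits are translates of one another. Lemma 3 then makes $\xi_i$ Gaussian, a contradiction. This proves (7).

**Conclusion.** For $\theta\notin\mathcal N$, every additive set is persistent. By (7), the density (4) is $p_i(e_i)$ times a function free of $e_i$. So $\varepsilon_i$ is independent of $(X_T,\varepsilon_{V\setminus W})$, and this vector determines $X_{\mathrm{Pa}(i)}$. Lemma 1 gives (2). ∎

We state the tail argument in a form that also applies to limits of marginals.

**Lemma 4.** *Let $Y_w=U_w+\varepsilon_w$ for $w=1,\dots,r$, where $U_w$ is bounded and $\varepsilon_w$ is independent of $(U_w,Y_1,\dots,Y_{w-1})$. Suppose that the noise densities are regular, and all light or all heavy. If $Y_i=m(Y_{-i})+R$ with $R$ independent of $Y_{-i}$, then $m(Y_{-i})$ is almost surely a function of $(Y_1,\dots,Y_{i-1})$.*

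*Proof.* Suppose $r>i$ and put $Z=(Y_w)_{w\ne i,r}$. It suffices to show that $m(Y_{-i})$ is a function of $Z$, because we can then discard $Y_r$ and repeat.

Condition on $Z=z$; the following holds for almost every $z$. Let $K$ be the conditional law of $Y_i$, and let $g$ be the density of $\varepsilon_r$. Given also $Y_r=y$, the law of $Y_i$ is
$$K_y(A)=\frac{\mathbb E_z[g(y-U_r)\mathbf 1\{Y_i\in A\}]}{\mathbb E_z\,g(y-U_r)}.$$
This is continuous in $y$, and $Y_r$ has a positive conditional density. By Lemma 2, every $K_y$ is a translate of the law of $R$.

*Heavy noises.* As $y$ tends to infinity in the appropriate direction, $g(y-U_r)/g(y)\to1$ uniformly. Thus $K_y\to K$, and $K$ is also a translate of the law of $R$. Comparing the moduli of characteristic functions gives
$$|\mathbb Ee^{\mathrm isR}|=|\mathbb Ee^{\mathrm isR}|\,\big|\mathbb E_ze^{\mathrm ism(Y_{-i})}\big|.$$
The last factor equals one near $s=0$, so $m(Y_{-i})$ is conditionally constant.

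*Light noises.* Suppose $\mathbb Ee^{t\varepsilon_i}<\infty$ for all $t>0$; the other case is symmetric. Since $U_i$ is bounded, $\int e^{tx}\,dK<\infty$ for all $t>0$. Since $U_r$ is bounded, $dK_y/dK$ lies between two positive constants depending on $y$. If $K_{y'}$ is the shift of $K_y$ by $\delta$, then
$$e^{t\delta}=\frac{\int e^{tx}\,dK_{y'}}{\int e^{tx}\,dK_y}$$
is bounded away from zero and infinity over $t>0$. So $\delta=0$, and again $m(Y_{-i})$ is conditionally constant. ∎

*Proof of Theorem 1(b).* Let $T$ be additive, and let $T^-$ consist of its nodes earlier than $i$. By Lemma 4 applied to $X_W$, the set $T^-$ is additive with the same residual. Thus $I_i(T)=I_i(T^-)$. Lemma 1 applies to $T^-$, which contains $\mathrm{Pa}(i)$ iff $T$ does. ∎

*Proof of Corollary 1.* Form the analytic family with the given mechanisms and logistic shapes. Let $l_j$ be its noise densities at some $\theta\notin\mathcal N$. The mixtures are regular, since Fisher information is convex.

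After clearing the denominators in (5), the equations for additivity are polynomial in $\alpha$. A set that is not additive at $\alpha=1$ is therefore additive for only finitely many $\alpha$. A set that is additive at $\alpha=1$ satisfies (7). That statement concerns the mechanisms alone, so Lemma 1 applies to the set for every $\alpha$. ∎

### A.3 Proof of Theorem 2

**Lemma 5.** *Let $F$ be locally Lipschitz and nonconstant, and let $\xi$ have a density. If $F(\mu+\sigma\xi)$ is Gaussian for all $\mu\in\mathbb R$ and $\sigma>0$, then $\xi$ is Gaussian and $F$ is affine.*

*Proof.* Choose $x_0$ at which $F'(x_0)$ exists and is nonzero. The Gaussian variables $\{F(x_0+\sigma\xi)-F(x_0)\}/\sigma$ converge to $F'(x_0)\xi$ as $\sigma\to0$. So $\xi$ is Gaussian, and we may take it to be standard.

Write $F(\mu+\sqrt t\,\xi)\sim N(a(\mu,t),v(\mu,t))$. For each $s$, the function
$$u(\mu,t)=\mathbb Ee^{\mathrm isF(\mu+\sqrt t\,\xi)}=e^{\mathrm isa-s^2v/2}$$
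is smooth and satisfies $2u_t=u_{\mu\mu}$. Since $\mathrm isa-s^2v/2$ is a continuous logarithm of $u$, both $a$ and $v$ are smooth. The heat equation becomes
$$2\mathrm isa_t-s^2v_t=\mathrm isa_{\mu\mu}-s^2v_{\mu\mu}/2+(\mathrm isa_\mu-s^2v_\mu/2)^2.$$
The coefficient of $s^4$ gives $v_\mu=0$. The coefficient of $s^2$ then gives $a_\mu^2=v_t$, which does not depend on $\mu$. Thus $a(\cdot,t)$ is affine, and so is its pointwise limit $F$ as $t\to0$. ∎

**Lemma 6.** *In the setting of Theorem 2(b), let $\theta\notin\mathcal N$ and let $S$ be ancestral. If a nonsource $i$ belongs to $C_2(S)$, then some edge $l\to i$ is reversible.*

*Proof.* Let $T\subseteq S$ be Gaussian for $i$; this property is persistent. The law of $\varepsilon_i$ is a convolution factor of each $K_y$, so it is Gaussian by Cramér's theorem. In particular, $f_i$ is locally Lipschitz.

Let $l$ be the last parent of $i$ outside $S$, and put $Z=X_{\mathrm{Pa}(i)\setminus\{l\}}$. Neither $T$ nor $\mathrm{Pa}(i)\setminus\{l\}$ contains a descendant of $l$. Hence $l\to i$ is the only directed path from $l$ to $i$.

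*The mechanism is affine in $x_l$.* Fix any value $z$. Choose $y$ and $(\mu_j)_{j\notin T\cup\{l\}}$ so that the recursion in Appendix A.1, with $e_j=\mu_j$, assigns the value $z$ to the other parents. Send these $\sigma_j$ to zero in (5). The weight $L$ does not involve $e_l$ and tends to a positive constant. So $K_y$ tends to the law of $f_i(c+\varepsilon_l,z)+\mu_i$, where $c$ does not depend on $(\mu_l,\sigma_l)$.

This limit is Gaussian for all $(\mu_l,\sigma_l)$. Since $f_i(\cdot,z)$ is nonconstant for some $z$, Lemma 5 shows that $\xi_l$ is Gaussian. It also shows that $f_i=b(z)x_l+g(z)$ for all $z$, where $b(z)=f_i(1,z)-f_i(0,z)$ is continuous.

*The slope is constant.* Now hold the other parameters fixed, take $\varepsilon_l\sim N(0,t)$, and let $t\to\infty$. The vector $(X_T,Z,X_{\mathrm{Pa}(l)},\varepsilon_i)$ is independent of $\varepsilon_l$, and its law does not depend on $t$. The conditional characteristic function of $X_i/\sqrt t$ therefore tends to
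$$\mathbb E\big[e^{-s^2b(Z)^2/2}\mid X_T=y\big].$$
The limit laws are symmetric. By Lemma 2 they are Gaussian and translates of one another. So all these functions equal $e^{-s^2v/2}$ for a single $v$. Averaging over $y$ and using uniqueness of Laplace transforms gives $b(Z)^2=v$ almost surely. As $Z$ has full support and $b$ is continuous, $b$ is constant. ∎

*Proof of Theorem 2.* Let $S$ be ancestral. It contains no descendant of any $i\notin S$. By Lemma 1, $H_i(S)=I_i^\varepsilon$ for sources and $H_i(S)<I_i^\varepsilon$ for nonsources. For a source, the smallest maximizing set is $\mathrm{Pa}(i)$. Adding a source keeps $S$ ancestral, so recovery follows once each stage selects a source.

**(a) and (c).** A nonsource has $H_i(S)<I_i^\varepsilon\le I_i^*$, which proves (a). A source satisfying (2) belongs to $C_1(S)$. With Theorem 1(b), this proves (c).

**(b), no reversible edge.** If $C_1(S)$ is nonempty, a source is selected. Otherwise, Theorem 1(a) shows that all sources have Gaussian noise, so they all lie in $C_2(S)$. By Lemma 6, this set contains no nonsource.

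**(b), a reversible edge $l\to i$.** Contracting the edge creates no cycle, so some topological order places $l$ immediately before $i$. Put
$$\varepsilon_i'=b\varepsilon_l+\varepsilon_i,\qquad c=\frac{b\operatorname{Var}\varepsilon_l}{\operatorname{Var}\varepsilon_i'}\ne0,\qquad \varepsilon_l'=\varepsilon_l-c\varepsilon_i'.$$
These two nondegenerate Gaussian variables are independent of each other and of the remaining noises. Moreover,
$$X_i=bf_l+g+\varepsilon_i',\qquad X_l=f_l+c\,(X_i-bf_l-g)+\varepsilon_l',$$
where $f_l$ and $g$ involve only nodes before $l$. Exchange $l$ and $i$ in the order, keep the other equations, and delete unused arguments. The result is a regular ANM with the same law and with the edge $i\to l$.

**(d).** If $C_1(S)$ is empty, the candidate set in use contains all sources. For $C_2$ this was shown above, and for $C_3$ it is immediate. With a positive ordering margin, the maximizer is a source. ∎

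### A.4 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* In both cases $\mathrm{Pa}(i)$ remains admissible in (1). By the preceding proof, it suffices to show that $I_i(T)\le I_i^\varepsilon$ for every admissible $T$. By Lemma 1, this holds if $m$ involves only nodes earlier than $i$. Suppose instead that the last node $k$ on which $m$ depends comes after $i$.

In (a), $\varepsilon_k$ has a nonzero coefficient in both $R$ and $X_k$, which are independent. This contradicts the Darmois–Skitovich theorem.

In (b), $k$ is the last node of $W$. Integrating (4), with $W$ in place of $T$, shows that $p_W$ is continuous and is a mixture of translates of $p_k$ as a function of $x_k$. Hence $\log p_W+x_k^2/(2\operatorname{Var}\varepsilon_k)$ is a log-Laplace transform in $x_k$, and so is convex. On the other hand, centering $R$ and writing $v=\operatorname{Var}R$,
$$\log p_W=\log p_T(x_T)-\frac{x_i^2+m(x_T)^2}{2v}+\frac{x_i\,m(x_T)}v+\text{const}.$$
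Drop the term in $x_i^2$, divide by $|x_i|$, and let $x_i\to\pm\infty$. Both $m$ and $-m$ are then convex in $x_k$. So $m$ is affine in $x_k$, a contradiction. ∎

*Proof of Proposition 2.* (a) Let $X_1$ have density proportional to $e^x/\{(1+e^x)(1+2e^x)\}$, and let
$$X_2=\log\frac{1+e^{X_1}}{1+2e^{X_1}}+\varepsilon_2$$
with standard logistic noise. Both shapes are analytic and non-Gaussian, and the mechanism is bounded. The joint density is proportional to
$$\frac{e^{x_1+x_2}}{(1+e^{x_1}+e^{x_2}+2e^{x_1+x_2})^2}.$$
It is symmetric, so the model with the labels exchanged has the same law. This is an instance of the exceptional cases of Zhang and Hyvärinen (2009).

(b) Take standard Gaussian noises, roots $X_1,\dots,X_d$, and
$$X_{d+1}=\cos\Big(2\pi\sum_{k\le d}\Phi(X_k)\Big)+\varepsilon_{d+1},$$
where $\Phi$ is the normal distribution function. The sum modulo one is independent of any $d-1$ roots. Hence any $d$ variables are independent. Their marginals agree with those of the edgeless model with the same univariate laws, which is also regular with light noises.

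(c) The Cramér–Rao inequality gives $I_2(\varnothing)\ge1/(1+\sigma_2^2)>1/\sigma_1^2=I_1(\varnothing)$. The last claim follows from Theorem 2(c). ∎

### A.5 Proof of Theorem 3

**Existence of a margin.** Fix an ancestral $S\neq V$. If a source $s$ satisfies (2), every set with $I_s(T)>I_s^\varepsilon$ has a positive additive defect, which gives (K1). Otherwise all sources are Gaussian, and Lemma 6 gives (K2). Only finitely many sets $S$ and $T$ occur, so a single $\kappa>0$ suffices.

**Score error.** Put $\phi=\sqrt{p_W}$. We have
$$\|\partial_i\phi\|_2^2\le\|\phi\|_2\|\partial_i^2\phi\|_2\le M,\qquad \Big\|\frac{\phi(\cdot+t\mathbf e_i)-\phi}{t}-\partial_i\phi\Big\|_2\le\frac{tM}2.\tag{8}$$
Also $\|\sqrt{\widehat p_W}-\phi\|_2^2\le\|\widehat p_W-p_W\|_1\le\eta$. Therefore
$$\Big|\sqrt{\widehat I_i(T)}-\sqrt{I_i(T)}\Big|\le tM+4\sqrt\eta/t\le5M\eta^{1/4}.$$
Since $\sqrt{I_i(T)}\le2M$, every information estimate has error at most $\zeta:=45M^2\eta^{1/4}<\Delta/(8q)$. Every defect estimate has error at most $2\eta$.

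**Ordering.** The parent set passes the additive test, so $\widehat I_i^*\ge I_i^\varepsilon-\zeta$. At an ancestral $S$, a nonsource has
$$\widehat H_i(S)\le I_i^\varepsilon-\Delta+\zeta<\widehat I_i^*-\Delta/2.$$
Thus the first candidate set contains only sources. Because $\kappa>4\eta$, every set with defect at least $\kappa$ fails its test. Under (K1), this gives $\widehat I_s^*\le I_s^\varepsilon+\Delta/4+\zeta$. As $\widehat H_s(S)\ge I_s^\varepsilon-\zeta$, the source $s$ lies in the first candidate set. Under (K2), the second candidate set is nonempty and contains only sources. In either case, a source is selected.

**Parent selection.** We argue as in Theorem 3 of Kang et al. (2026). Relative to $\mathrm{Pa}(i)$, a strict superset lowers the penalized objective by at least $\Delta/(2q)-2\zeta>0$. A set omitting a parent lowers it by at least $\Delta-\Delta/2-2\zeta>0$. ∎

### A.6 Proof of Theorem 4 and Corollary 2

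*Proof of Theorem 4.* We show that one $\kappa$ satisfies the inequality in (K1) at every node of every model. Otherwise, there is a sequence of models in $\mathcal M$ and pairs $(i,T)$ with $|T|\le q$ such that
$$a_i(T)\to0,\qquad I_i(T)\ge I_i^\varepsilon+\Delta/4.\tag{9}$$
List each $W$ in topological order, and put $U_w=f_w(X_{\mathrm{Pa}(w)})$. Pass to a subsequence on which $|W|$, the position of $i$ and the noise shapes in $W$ are constant. We may also assume that the scales converge and that $(U_w,\varepsilon_w)_{w\in W}$ converges in law. Boundedness and independence pass to the limit. So the limit $Y$ of $X_W$ has the form required in Lemma 4.

By (8), the functions $\sqrt{p_W}$ are bounded in the Sobolev space $H^1$. By tightness, their $L^2$ tails are uniformly small. Rellich's theorem gives a subsequence converging in $L^2$ to $\sqrt u$, where $u$ is the density of $Y$. The interpolation inequality in (8), applied to differences, shows that the derivatives $\partial_i\sqrt{p_W}$ converge in $L^2$ as well. Hence $I_i(T)\to4\|\partial_i\sqrt u\|_2^2$.

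Since $p_W\to u$ in $L^1$ and $a_i(T)\to0$, Appendix A.1 gives $Y_i=m(Y_{-i})+R$ with $R$ independent of $Y_{-i}$. The limit of $I_i(T)$ is therefore the Fisher information of $R$. By Lemma 4, $m$ involves only earlier coordinates, so
$$R=\varepsilon_i+(U_i-m)$$
is a sum of independent variables in the limit model. By Lemma 1, its information is at most $\lim I_i^\varepsilon$. This contradicts (9). ∎

*Proof of Corollary 2.* The univariate marginals in $\mathcal M$ are tight, so by Theorem 4 it suffices to prove the last assertion. Choose $\eta$ to satisfy the last two conditions in (3). Partition $[-A,A]^W$ into cubes of side $b$, and let $J=(2A/b)^{q+1}$ bound their number.

By (8), $\|\partial_jp_W\|_1\le2\sqrt M$. The $L^1$ Poincaré inequality on each cube then gives
$$\|\mathbb E\widehat p_W-p_W\|_1\le(q+1)\Big\{2b\sqrt M+\max_j\mathbb P(|X_j|>A)\Big\}.$$
Choose $A$ and $b$ so that this is at most $\eta/3$ throughout the class.

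By Cauchy–Schwarz, $\mathbb E\|\widehat p_W-\mathbb E\widehat p_W\|_1\le\sqrt{J/n}$. Changing one observation changes this norm by at most $2/n$. By McDiarmid's inequality, it exceeds its mean by $\eta/3$ with probability at most $e^{-n\eta^2/18}$. A union bound over at most $p^{q+1}$ marginals shows that (3) holds with probability at least $1-\delta$ once
$$n\ge18\,\eta^{-2}\{J+(q+1)\log p+\log(1/\delta)\}.$$
Neither $J$ nor $\eta$ depends on $p$, and Theorem 3 completes the proof. ∎
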